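# Sharp Finite-Sample Bounds for Approximate Randomization Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate randomization test transforms proxies, such as regression residuals, in place of unobserved invariant variables. Toulis bounded the resulting size distortion in terms of a noise-to-spacing ratio $\zeta$ and a Hölder exponent $\gamma$. With $m$ sampled transformations, that bound contains a term of order $1/m$ and another that grows faster than $m$. We determine the exact order of the worst-case distortion at level $\alpha$. Apart from a term for ties, it is
$$\min\big\{\sqrt{m/\alpha}\;\zeta^{2\gamma/(2+\gamma)},\ \zeta^{\gamma/(2+\gamma)}\big\}.$$
In particular, asymptotic validity holds uniformly in $m$ and extends to the test that uses the whole group. We also determine the exact order without invariance, where the exponent is smaller. For the residual permutation test with smooth exchangeable errors and fixed $m$, we improve the rate from $(p/n)^{1/3}$ to the optimal $p/n$. This holds for every design and requires no asymptotic normality.

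## 1 Introduction

Let $\varepsilon$ be a random vector in $\mathbb R^n$ and let $\mathcal G$ be a finite group of transformations of $\mathbb R^n$. Randomization inference rests on the *invariant hypothesis*
$$\varepsilon\overset d= g\varepsilon\quad\text{for all } g\in\mathcal G. \tag{1}$$
Suppose that the observed statistic equals $T_0=t(\varepsilon)$ under the null. The *ideal test* $\phi^*$ ranks $T_0$ among $T_r=t(G_r\varepsilon)$, $r=1,\dots,m$, where the $G_r$ are i.i.d. uniform on $\mathcal G$ and independent of the data. When only a proxy $\hat\varepsilon$ is available, the *approximate test* $\phi$ ranks $T_0$ among $\hat T_r=t(G_r\hat\varepsilon)$.

Toulis (2019) compares the two tests through the quantities
$$\sigma^2=\mathbb E(T_1-T_2)^2,\qquad \zeta^2=\frac{\mathbb E(\hat T_1-T_1)^2}{\sigma^2},\qquad Q(x)=\mathbb P(|T_1-T_2|\le\sigma x),$$
where $0<\sigma<\infty$. His non-asymptotic theorem assumes the spacing condition
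$$Q(x)\le \tau+Lx^\gamma\quad\text{for all }x>0, \tag{A}$$
in which $\tau$ accounts for ties. Under (1) and (A), the bound he proves for the excess size of $\phi$ is
$$O(1/m)+O(m^2\tau)+O\big(m^{(4+\gamma)/(2+\gamma)}\,\zeta^{2\gamma/(2+\gamma)}\big). \tag{2}$$

This bound needs no limit law for the statistic, but it leaves three matters unresolved. First, it does not vanish for fixed $m$, and it diverges as $m\to\infty$. Second, it comes with no lower bound. Third, for the residual permutation test with $p$ covariates and $\gamma=1$ it gives the rate $(p/n)^{1/3}$, whereas the simulations in the same paper suggest a rate close to $p/n$. We address all three.

### 1.1 Overview of main results

Ignore ties for the moment. Theorems 1 and 2 show that, under (1) and (A), the worst case satisfies
$$\sup\,(\mathbb E\phi-\mathbb E\phi^*)\ \asymp\ \sup\,\mathbb P(\phi\ne\phi^*)\ \asymp\ \min\big\{\sqrt{m/\alpha}\;\zeta^{2\gamma/(2+\gamma)},\ \zeta^{\gamma/(2+\gamma)}\big\}, \tag{3}$$
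with constants free of $m$, $\alpha$ and $\zeta$. For example, let $\gamma=1$. The most favorable $m$ in (2) gives order $\zeta^{1/4}$. Equation (3) gives $\zeta^{2/3}$ for fixed $m$ and at most $\zeta^{1/3}$ for every $m$.

If (1) is dropped, the exact order becomes $\min\{\sqrt{m/\alpha}\,\zeta^{2\gamma/(4+\gamma)},1\}$. Thus invariance also makes the test more stable under perturbation.

Faster rates require more structure than (A), and linear regression with smooth errors provides it. For the residual permutation test, Theorem 3 gives
$$|\mathbb E\phi-\mathbb E\phi^*|\le CK\,\frac m\alpha\,\frac pn ,$$
where $K$ measures the smoothness of the error density. The design is arbitrary, the errors may be dependent, and their third moments may be infinite. The order $p/n$ is attained by Gaussian errors. Without smoothness the distortion can be of order $n^{-1/3}$ even when $p=3$. Theorem 4 gives a similar upper bound for sign flips.

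### 1.2 Related work

The framework, the ratio $\zeta$ and condition (A) are due to Toulis (2019), as is the idea of balancing approximation errors against spacings. Hoeffding (1952) and Canay et al. (2017) give asymptotic theory for randomization tests without exact invariance.

We use the binomial representation of Monte Carlo tests, as in Hall (1986). Paul and Kuchibhotla (2026) obtain level bounds that are free of $m$, in terms of the distance between the law of the p-value and the uniform law. Their Proposition 1, and Theorem 3 of Huang (2026), turn an $L^\nu$ approximation error into a level bound with exponent $\nu/(\nu+1)$. One step of our proof is of the same kind. The error in those two results is the Kolmogorov distance between the resampling distribution and the *unconditional* law of $T_0$. Under (1) that distance need not be small even if $\hat\varepsilon=\varepsilon$, as errors with a common random scale show.

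For the residual bootstrap with i.i.d. errors and arbitrary design, Bickel and Freedman (1983) bound the effect of using residuals by a term of order $\sqrt{p/n}$ in Mallows distance. Navidi (1989) and Mammen (1989) derive expansions under conditions on the design. El Karoui and Purdom (2018) describe the over-rejection that arises when $p/n$ is not small.

The result closest to our Section 4 is that of Andreella and Finos (2026). For sign flips with fixed $m$, Gaussian errors and $N$ balanced clusters, they identify a size error of order $1/N$. Their bound for non-Gaussian errors contains a Berry–Esseen term of order at least $N^{-1/2}$. Lei and Bickel (2021) and Wen et al. (2022) construct different regression tests that are valid in finite samples. We study the unmodified residual test.

## 2 Main Results

### 2.1 The two procedures

All statements are under the null. Write $\mathbb P_*$ for probability conditional on $(\varepsilon,\hat\varepsilon)$. Fix $\alpha\in(0,1/2]$ and put $k=\lfloor\alpha(m+1)\rfloor$. In terms of counts, the tests are
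$$\phi^*=\mathbb I\big\{\#\{1\le r\le m:T_r\ge T_0\}<k\big\},\qquad \phi=\mathbb I\big\{\#\{1\le r\le m:\hat T_r\ge T_0\}<k\big\}.$$
Neither test can reject if $k=0$, so we assume $k\ge1$ throughout. Define
$$\kappa=m/\sqrt k,\qquad\text{so that}\qquad 1\le\sqrt{m/(2\alpha)}\le\kappa\le\min\{m,\sqrt{2m/\alpha}\}.$$

We also allow $m=\infty$, meaning that the whole group is used. Then $\kappa=\infty$, $\phi^*=\mathbb I\{u\le\alpha\}$ and $\phi=\mathbb I\{\hat u\le\alpha\}$, where
$$u=\mathbb P_*(T_1\ge T_0),\qquad \hat u=\mathbb P_*(\hat T_1\ge T_0).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Sketch of the argument

The proof of (2) requires every approximation error to be smaller than every spacing. Much less is needed. The $r$th comparison with $T_0$ can change only on the event
$$A_r=\{|T_r-T_0|\le|\hat T_r-T_r|\}.$$
The p-value therefore moves by at most $D=\mathbb P_*(A_1)$. The conditional rejection probability is a $\kappa$-Lipschitz function of the p-value, which gives one bound.

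Under (1) the ideal p-value is also uniform, up to ties. To change the decision with probability $w$, the proxy must then move p-values by a distance of order $w$. This forces $\mathbb ED\gtrsim w^2$, whatever the value of $m$.

### 2.3 General bound and asymptotic validity

Let $\delta=\mathbb ED=\mathbb P(A_1)$.

**Theorem 1.** *Let $(\varepsilon,\hat\varepsilon)$ have any joint law, and let $m\le\infty$.*

*(a) In all cases,*
$$\mathbb P(\phi\ne\phi^*)\le\kappa\delta,\qquad \delta\le\inf_{x>0}\big\{Q(2x)^{1/2}+\zeta^2/x^2\big\}.$$

*(b) If (1) holds, then $\mathbb E\phi^*\le\alpha$ and*
$$\mathbb P(\phi\ne\phi^*)\le\min\{\kappa\delta,\,2\sqrt\delta\},\qquad \delta\le\inf_{x>0}\big\{Q(x)+\zeta^2/x^2\big\}.$$

The bounds in terms of $\delta$ require no moments. The hypotheses of the next statement are conditions (C1) and (A3) of Toulis (2019).

**Corollary 1.** *Consider a sequence of problems in which $\zeta\to0$, and $Q(x_n)\to0$ for every positive sequence $x_n\to0$. Then $\mathbb P(\phi\ne\phi^*)\to0$ for each fixed finite $m$. The convergence is uniform in $m\le\infty$ and in $\alpha$ if (1) holds, or if $u$ has a continuous limit law.*

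**Remark 1.** Suppose that the sampling distribution of a studentized statistic converges to a continuous law, and that its ideal randomization distribution converges in probability to the same law. Then $u$ is asymptotically uniform. So the uniform conclusion also covers the usual setting of studentization without invariance.

## 3 Non-asymptotic analysis

A *problem* consists of a dimension $n$, a group, a statistic and a law of $(\varepsilon,\hat\varepsilon)$. Fix $\gamma\in(0,1]$ and $L\ge6$. For $\zeta_0,\tau\in(0,1]$, let $\mathcal P$ be the class of problems that satisfy (A) and $\zeta\le\zeta_0$. Let $\mathcal P_{\rm inv}$ be the subclass that also satisfies (1). Put
$$\delta_1=\max\big\{\tau,\ \zeta_0^{2\gamma/(2+\gamma)}\big\},\qquad \delta_2=\max\big\{\sqrt\tau,\ \zeta_0^{2\gamma/(4+\gamma)}\big\}.$$

**Theorem 2.** *For every $m\le\infty$,*
$$c\min\{\kappa\delta_1,\sqrt{\delta_1}\}\le\sup_{\mathcal P_{\rm inv}}(\mathbb E\phi-\mathbb E\phi^*)\le\sup_{\mathcal P_{\rm inv}}\mathbb P(\phi\ne\phi^*)\le(L+2)\min\{\kappa\delta_1,\sqrt{\delta_1}\},$$
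$$c\min\{\kappa\delta_2,1\}\le\sup_{\mathcal P}(\mathbb E\phi-\mathbb E\phi^*)\le\sup_{\mathcal P}\mathbb P(\phi\ne\phi^*)\le(L+2)\min\{\kappa\delta_2,1\}.$$

Under invariance, the worst-case distortion grows like $\sqrt m$ until $m$ is of order $\alpha/\delta_1$, and then levels off.

**Remark 2.** (a) The lower bounds use a linear statistic and bounded data, and distinct group elements never produce a tie. They rule out a general bound of order $\zeta^2$ under (A). They also show that the exponent in (2) cannot hold without invariance.

(b) The restriction $\gamma\le1$ loses nothing when $\tau\to0$. Given $\varepsilon$, the variables $T_1,T_2$ are i.i.d. Partitioning the line into intervals of length $\sigma x$ and applying Cauchy–Schwarz gives $Q(jx)\le(2j+1)Q(x)$ for integers $j\ge1$; compare Alon and Yuster (1995). Since $Q(2)\ge3/4$, it follows that $Q(x)\ge x/10$ for $x\le1$.

## 4 Examples from Linear Regression

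### 4.1 Setup

Let $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p<n$ that contains an intercept. We test $\beta_j=0$ for a slope coefficient, using its least squares estimate as the statistic. After rescaling, $t(z)=a^\top z$, where $a$ is the unit vector in the direction of $X(X^\top X)^{-1}e_j$. Note that $a\perp\mathbf 1$.

Let $\Pi_X$ be the hat matrix. The proxy is $\hat\varepsilon=(I-\Pi)\varepsilon$, with $\Pi=\Pi_X$ for ordinary residuals and $\Pi=\Pi_X-aa^\top$ for restricted residuals. The upper bounds below hold for both.

We assume that $\varepsilon$ has a positive $C^2$ density $f$ such that, for all unit vectors $v,w$,
$$\mathbb E\Big[\big\{1+(w^\top\varepsilon)^2\big\}\Big\{1+\Big(\frac{\partial_v^2f(\varepsilon)}{f(\varepsilon)}\Big)^2\Big\}\Big]\le K. \tag{S}$$
The tests are scale invariant, so $\varepsilon$ may be rescaled before (S) is checked. Appendix C.4 shows that (S) holds with $K$ depending only on $K_0$ in each of two cases:

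1. The errors are independent and centered, with positive $C^2$ densities $f_i$ satisfying $\mathbb E[(1+\varepsilon_i^2)\{1+(f_i'/f_i)^4+(f_i''/f_i)^2\}]\le K_0$. This includes normal and logistic errors, and Student errors with more than two degrees of freedom.
2. $\varepsilon=\xi+Z$, where $\xi$ is any random vector with $\mathbb E\xi\xi^\top\preceq K_0I$, and $Z\sim N(0,I)$ is independent of $\xi$.

### 4.2 Residual permutation tests

**Theorem 3.** *Let $\mathcal G$ be the permutation group.*

*(a) Suppose that $\varepsilon$ is exchangeable and satisfies (S). For every design and every finite $m$,*
$$|\mathbb E\phi-\mathbb E\phi^*|+\Big|\mathbb E\phi-\frac k{m+1}\Big|\le CK\kappa^2\,\frac pn .$$
*Moreover, $\mathbb P(\phi\ne\phi^*)\le C(Kp/n)^{1/3}$ for every $m\le\infty$.*

*(b) Fix $m<\infty$ and $\alpha<1/2$, let $\varepsilon\sim N(0,I)$, and use ordinary residuals. There are $c_0,p_0>0$, depending only on $m$ and $\alpha$, such that whenever $p_0\le p\le c_0n$, some design has $\mathbb E\phi-\mathbb E\phi^*\ge c_0p/n$.*

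With ordinary residuals, $\zeta^2=(p-1)/\{2(n-1)\}$, so part (a) is linear in $\zeta^2$. Each randomized statistic is perturbed by an amount of order $\zeta$. The proof shows that exchangeability reduces the first-order effect of these perturbations to order $\zeta^2$. This remains true when a single observation dominates the statistic.

**Example 1 (Condition (A) cannot replace smoothness).** Let $n$ be odd. Take the columns $\mathbf 1$, $e_1$ and $b$, where $b_1=0$ and the other entries of $b$ are $+1$ and $-1$ in equal numbers. Test the coefficient of $e_1$ with restricted residuals, $m=19$ and $\alpha=0.05$.

Let $Z_i$ be standard normals and $\xi_i$ be random signs, all independent, and fix $\lambda\in(0,1)$. With probability $1-n^{-1/3}$ set $\varepsilon=Z$. Otherwise set $\varepsilon=n^{1/6}\xi+\lambda n^{-1/3}Z$. These errors are exchangeable, $\sigma^2\to4$, and $Q(x)\le1/n+Cx/\lambda$. Thus (A) holds with $\gamma=1$.

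Here $\hat u$ is the fraction of indices $i$ with $\varepsilon_i-b_i\,b^\top\varepsilon/(n-1)\ge\varepsilon_1$. On the second branch, the central limit and Glivenko–Cantelli theorems give
$$\hat u\ \overset d\longrightarrow\ \tfrac12\mathbb I\{\xi_1=-1\}+\tfrac14\big\{\bar\Phi(Z_1+N/\lambda)+\bar\Phi(Z_1-N/\lambda)\big\},$$
where $N$ is an independent standard normal and $\bar\Phi=1-\Phi$. As $\lambda\to0$, this law tends to the uniform law on $\{1/4,3/4\}$.

The rejection probability is $\mathbb E(1-\hat u)^{19}$. For a small fixed $\lambda$, its limit on the second branch is therefore below $0.01$, while that of the ideal test is $0.05$. On the first branch the two differ by $O(1/n)$, by Theorem 3. Hence $|\mathbb E\phi-\mathbb E\phi^*|\ge cn^{-1/3}$ for large $n$.

### 4.3 Residual sign tests

Let $h=\max_i(\Pi_X)_{ii}$ be the largest leverage, and let $\mu_s=\max\{1,\max_i(\mathbb E|\varepsilon_i|^s)^{1/s}\}$.

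**Theorem 4.** *Let $\mathcal G$ be the group of coordinatewise sign changes, and suppose that (1) and (S) hold. For every finite $m$ and every $s\ge2$,*
$$|\mathbb E\phi-\mathbb E\phi^*|+\Big|\mathbb E\phi-\frac k{m+1}\Big|\le CK\kappa^2\mu_s\,h^{1-1/s}.$$
*Moreover, $\mathbb P(\phi\ne\phi^*)\le C(Kh)^{1/3}$ for every $m\le\infty$.*

For fixed $m$, the corresponding rate in Toulis (2019) is $h^{1/3}$ when $\gamma=1$. Under (S), Theorem 4 gives $h^{1/2}$ with second moments. For sub-Gaussian errors, the choice $s=2+\log(1/h)$ gives $h\sqrt{\log(e/h)}$.

## 5 Concluding remarks

Theorem 2 determines, up to constants, what the ratio $\zeta$ and the spacing condition imply about an approximate randomization test. Theorems 3 and 4 show that residual tests with smooth errors do considerably better than this worst case. Those two theorems concern the unstudentized statistic, and we do not claim that their dependence on $m$ is optimal. In particular, we have not determined whether the rate $p/n$ holds for $m=\infty$.

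## A Proof of Theorem 1

### A.1 Notation and preliminaries

Let $B$ be the $k$th smallest of $m$ independent uniform variables on $[0,1]$, independent of the data. If $m=\infty$, let $B=\alpha$. Put $H(s)=\mathbb P(B\ge s)$. For finite $m$ we have $H(s)=\mathbb P\{\mathrm{Bin}(m,s)<k\}$. Hence, for every $m\le\infty$,
$$\mathbb P_*(\phi^*=1)=H(u),\qquad\mathbb P_*(\phi=1)=H(\hat u).$$

**Lemma 1.** *(a) For finite $m$, $\|H'\|_\infty\le\kappa$ and $\|H''\|_\infty\le C\kappa^2$ on $[0,1]$.*

*(b) For $m\le\infty$ and $0<w\le1/4$, there is $b\in[0,3/4]$ such that $\mathbb P(b<B\le b+w/2)\ge c\min\{1,\kappa w\}$.*

*Proof.* (a) Put $j=k-1$, so that $2j\le m-1$. Then $-H'(s)=m\,\mathbb P\{\mathrm{Bin}(m-1,s)=j\}$. If $j=0$, this is at most $m=\kappa$. If $j\ge1$, the binomial probability is largest at $s=j/(m-1)$, where Stirling's inequalities bound it by
$$\Big\{\frac{m-1}{2\pi j(m-1-j)}\Big\}^{1/2}\le(\pi j)^{-1/2}\le k^{-1/2}.$$

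If $m=1$ then $H''=0$. Otherwise, with $N\sim\mathrm{Bin}(m-2,s)$,
$$-H''(s)=m(m-1)\{\mathbb P(N=j-1)-\mathbb P(N=j)\}.$$
It suffices to bound the modulus of the braces by $C/j$ when $j\ge4$. If $|\mathbb EN-j|>j/2$, then $\operatorname{Var}N\le3|\mathbb EN-j|$, and Chebyshev's inequality gives the bound $24/j$. Otherwise $s\le6/7$ and $\operatorname{Var}N\ge j/14$. Fourier inversion then gives the bound
$$\frac1{2\pi}\int_{-\pi}^\pi|\theta|\exp\{-2\theta^2\operatorname{Var}(N)/\pi^2\}\,d\theta\le C/j.$$

(b) For $m=\infty$, take $b=\max\{0,\alpha-w/2\}$. For finite $m$, we have $\mathbb EB\le1/2$ and $\operatorname{Var}B\le\kappa^{-2}$. By the Markov and Chebyshev inequalities, the interval $\{s\in(0,3/4]:|s-\mathbb EB|\le3/\kappa\}$ has probability at least $1/3-1/9$. Cover it by at most $12/(\kappa w)+1$ intervals of length $w/2$, and choose the most probable one. ∎

### A.2 Main proof

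*Step 1. Bracketing the two tests.* Define
$$u_-=\mathbb P_*(\{T_1>T_0\}\setminus A_1),\qquad u_+=u_-+D.$$
Outside $A_r$, the differences $T_r-T_0$ and $\hat T_r-T_0$ are nonzero and have the same sign. Thus $u,\hat u\in[u_-,u_+]$.

For finite $m$, let $N_-$ count the indices $r$ for which $\{T_r>T_0\}\setminus A_r$ occurs, and let $N_+$ count those for which $\{T_r>T_0\}\cup A_r$ occurs. The counts of both tests lie between $N_-$ and $N_+$, and conditionally $N_\pm\sim\mathrm{Bin}(m,u_\pm)$. Disagreement implies $N_-<k\le N_+$. Therefore
$$\mathbb P(\phi\ne\phi^*)\le\mathbb E\{H(u_-)-H(u_+)\}\le\sup_b\mathbb P(E_b),\qquad E_b=\{u_-\le b\le u_+\}, \tag{4}$$
where the second inequality follows by conditioning on $B$. For $m=\infty$, (4) follows directly from $u,\hat u\in[u_-,u_+]$. Lemma 1(a) now gives $\mathbb P(\phi\ne\phi^*)\le\kappa\delta$ for finite $m$. For $m=\infty$ this bound is trivial, since $\delta\ge1/|\mathcal G|$.

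*Step 2. A bound free of $m$.* Assume (1). With $V$ an independent uniform variable on $[0,1]$, let
$$U=\mathbb P_*(T_1>T_0)+V\,\mathbb P_*(T_1=T_0).$$
Replace $\varepsilon$ by $G_0\varepsilon$, with $G_0$ independent and uniform on $\mathcal G$. This preserves the law of $U$. It also turns $U$, conditionally on $\varepsilon$, into the randomized probability integral transform of $-t(G_0\varepsilon)$. So $U$ is uniform. Since $u_-\le U\le u\le u_+$, we obtain $\mathbb E\phi^*\le\mathbb EH(U)=\mathbb EB\le\alpha$.

On $E_b$ we have $D\ge|U-b|$. Also $\mathbb P(|U-b|\le x)\le2x$. Hence
$$\mathbb ED^j\ge\int_0^{\mathbb P(E_b)}(s/2)^j\,ds,\qquad j=1,2.$$
Together with (4), this yields
$$\mathbb P(\phi\ne\phi^*)\le\min\big\{2\sqrt\delta,\ (12\,\mathbb ED^2)^{1/3}\big\}. \tag{5}$$

*Step 3. Bounding $\delta$.* Markov's inequality gives
$$\delta\le\mathbb P(|T_1-T_0|\le\sigma x)+\zeta^2/x^2.$$
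Under (1), $(T_0,T_1)\overset d=(T_1,T_2)$, because $G_0$ and $G_1G_0$ are independent and uniform. The first term then equals $Q(x)$.

In general, conditional independence and the triangle inequality give
$$\mathbb P_*(|T_1-T_0|\le\sigma x)^2\le\mathbb P_*(|T_1-T_2|\le2\sigma x).$$
By Jensen's inequality, the first term is at most $Q(2x)^{1/2}$. ∎

*Proof of Corollary 1.* Taking $x=\sqrt\zeta+1/n$ in Theorem 1(a) shows that $\delta\to0$. This proves the claims for fixed $m$ and under (1). For the remaining claim, use (4) and
$$\mathbb P(E_b)\le\mathbb P(|u-b|\le\sqrt\delta)+\mathbb P(D>\sqrt\delta).$$
The second term is at most $\sqrt\delta$. The first vanishes uniformly in $b$ by Pólya's theorem. ∎

## B Proof of Theorem 2

*Step 1. Upper bounds.* Taking $x=\zeta_0^{2/(2+\gamma)}$ in Theorem 1(b) gives $\delta\le(L+2)\delta_1$. Taking $x=\zeta_0^{4/(4+\gamma)}$ in Theorem 1(a) gives $\delta\le(2+\sqrt{2L})\delta_2$. The upper bounds follow because $L\ge6$.

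*Step 2. A family of problems.* Fix $0<x\le w\le1/4$ and $\nu\in(0,1]$. The dimension $n$ will be taken large after all other parameters are fixed. Choose $b$ by Lemma 1(b).

Let $\psi$ be the continuous function on $[0,1]$ with $\psi(0)=0$, slope $-x/w$ on $(b,b+w]$, and slope $-1$ elsewhere. Define $z_i=\psi(i/n)$ and $z_i^0=-i/n$. Call $\mathcal C=\{i:b<i/n\le b+w\}$ the cluster.

Let $\mathcal G$ be the group of cyclic shifts, and let $t$ return the first coordinate. Select $z$ with probability $\nu$, and $z^0$ otherwise. Obtain $\varepsilon$ by shifting the selected vector so that its entry $J$ comes first, where $J$ is independent of the selection.

If $z$ is selected and $J\in\mathcal C$, form $\hat\varepsilon$ by subtracting $x$ from every cluster entry other than entry $J$. Otherwise let $\hat\varepsilon=\varepsilon$. Then $\phi\ge\phi^*$ always.

Cluster entries differ by less than $x$. So when the proxy is modified, $u=J/n$ and $\hat u\le b+1/n$. If in addition $J/n>b+w/2$, then for large $n$,
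$$H(\hat u)-H(u)\ge\mathbb P(b+1/n\le B\le b+w/2)\ge c\min\{1,\kappa w\}. \tag{6}$$

*Step 3. Checking the constraints.* All entries lie in $[-1,0]$, so $\sigma\le1$. For large $n$, the entries of $z^0$ are $1/n$-separated, and so are the non-cluster entries of $z$. Thus
$$\mathbb P(|T_1-T_2|>1/8)\ge(3/4)^2-1/4-o(1)>1/4,$$
and $\sigma\ge1/16$. It follows that, for large $n$,
$$\zeta^2\le256\,\nu\,(w+1/n)\,x^2\,\mathbb P(J\in\mathcal C). \tag{7}$$
Consecutive cluster entries of $z$ are $x/(wn)$ apart. Counting pairs inside the cluster separately gives, for all $y>0$,
$$Q(y)\le\mathbb P(|T_1-T_2|\le y)\le4y+\nu w^2\min\{1,2y/x\}+C/n.$$
Condition (A) is trivial for $y>1$, and $\min\{1,s\}\le s^\gamma$. Hence (A) holds for large $n$ provided that
$$\nu w^2=x^\gamma\qquad\text{or}\qquad\nu w^2\le\tau/2. \tag{8}$$

*Step 4. The invariant case.* Take $J$ uniform, so that (1) holds. Put
$$\delta_0=\delta_1/16,\qquad w=\max\{\sqrt{\delta_0},1/(4\kappa)\},\qquad\nu=\delta_0/w^2.$$
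By (7), $\zeta^2\le512\,\delta_0x^2$ for large $n$.

If $\delta_1=\tau$, the second alternative in (8) holds, and we take $x$ small enough that $\zeta\le\zeta_0$. Otherwise take $x=\delta_0^{1/\gamma}\le w$. Then the first alternative holds, and $\zeta^2\le512\cdot16^{-3}\zeta_0^2\le\zeta_0^2$.

The event on which (6) applies has probability $\nu w/2+o(1)$, and $\kappa w\ge1/4$. Therefore
$$\mathbb E\phi-\mathbb E\phi^*\ge c\,\nu w=c\min\{\sqrt{\delta_0},4\kappa\delta_0\}.$$

*Step 5. The general case.* Take $\nu=1$, $w=\delta_2/16$, and a fixed $J$ with $J/n\in(b+w/2,b+w]$. By (7), $\zeta^2\le512\,wx^2$ for large $n$.

If $\delta_2=\sqrt\tau$, take $x$ small. Otherwise take $x=w^{2/\gamma}$, which gives $\zeta^2\le512\cdot16^{-5}\zeta_0^2$. In both cases (8) holds and $\zeta\le\zeta_0$. Now (6) is the required lower bound. ∎

## C Proofs of Theorems 3–4

### C.1 Notation and preliminaries

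Write $|\cdot|$ for the Euclidean norm. Put $v_0=a$, $v_r=G_r^\top a$ and $\rho_r=v_r^\top a$. Then
$$T_r=v_r^\top\varepsilon,\qquad\hat T_r-T_r=-v_r^\top\Pi\varepsilon.$$
For permutations, every $v_r$ is orthogonal to $\mathbf 1$. In that case we replace $\Pi$ by $\Pi-\mathbf 1\mathbf 1^\top/n$, an orthogonal projection of rank at most $p-1$. This changes none of the statistics.

Let $\eta=(p-1)/(n-1)\le p/n$ for permutations, and $\eta=h$ for signs. For uniform $G$ and a real or complex vector $v$,
$$\mathbb E[Gvv^*G^\top]=\begin{cases}|v|^2(I-\mathbf 1\mathbf 1^\top/n)/(n-1)&\text{for permutations, if }v\perp\mathbf 1,\\ \operatorname{diag}(|v^{(1)}|^2,\dots,|v^{(n)}|^2)&\text{for signs,}\end{cases} \tag{9}$$
where $v^{(i)}$ are the coordinates of $v$. The coordinates of $a$ satisfy $a_i^2\le h$, because $aa^\top\preceq\Pi_X$. Likewise $\Pi_{ii}\le h$. Hence, for both groups,
$$\mathbb E(v_r^\top v_l)^2\le\eta\quad(0\le l<r),\qquad\mathbb E|\Pi v_r|^2\le\eta\quad(r\ge1). \tag{10}$$

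The next lemma shows that two simultaneous near-ties have probability of order at most $\eta$.

**Lemma 2.** *Let $\mathcal E=\sum_{r=1}^3(|\hat T_r-T_r|+|\rho_rT_0|)$. For distinct $i,j,l\in\{0,1,2,3\}$,*
$$\mathbb P(|T_i-T_l|\le\mathcal E,\ |T_j-T_l|\le\mathcal E)\le CK\eta.$$

*Proof.* Write $\mathcal E=\sum_{\nu=1}^6|d_\nu^\top\varepsilon|$, where the $d_\nu$ are the vectors $\Pi v_r$ and $\rho_ra$. By (10), $\mathbb E\sum|d_\nu|^2\le6\eta$. Outside an event of probability $C\eta$, we have $\sum|d_\nu|\le1/4$, and the pairwise inner products of $v_i,v_j,v_l$ have modulus at most $1/8$. Condition on transformations with these properties. The Gram matrix of the three vectors is then at least $\frac34I$.

Write $\varepsilon=x+z$, with $x$ in the plane spanned by $v_i-v_l$ and $v_j-v_l$, and $z$ orthogonal to that plane. The Gram bound gives $\max\{|T_i-T_l|,|T_j-T_l|\}\ge|x|/2$. Also $\mathcal E\le|x|/4+\sum|d_\nu^\top z|$. So the event in the lemma implies $|x|\le4\sum|d_\nu^\top z|$.

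An integrable $C^2$ function $g$ on a plane satisfies the Sobolev inequality $\sup|g|\le\iint|\partial_1\partial_2g|$. Apply it to $x\mapsto f(x+z)$ in orthonormal coordinates, for almost every $z$. The conditional probability is then at most
$$C\sum_\nu\int(d_\nu^\top z)^2\,|\partial_1\partial_2f(x+z)|\,dx\,dz\le CK\sum_\nu|d_\nu|^2.$$
The last inequality follows from (S): the derivative $\partial_1\partial_2f$ is half the difference of two second derivatives along unit vectors, and $d_\nu^\top z$ is a linear form in $\varepsilon$ of norm at most $|d_\nu|$. Averaging over the transformations completes the proof. ∎

Lemma 2 implies
$$\mathbb E(\hat u-u)^2\le\mathbb ED^2=\mathbb P(A_1\cap A_2)\le CK\eta. \tag{11}$$
With (5), this proves the assertions of Theorems 3(a) and 4 that are uniform in $m$.

From now on $m$ is finite. Since $\varepsilon$ has a density, $\mathbb P(T_1=T_0)=\mathbb P(v_1=a)\le\mathbb E\rho_1^2\le\eta$. Hence
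$$\Big|\mathbb E\phi^*-\frac k{m+1}\Big|=|\mathbb EH(u)-\mathbb EH(U)|\le\kappa\eta.$$
It remains to bound $\mathbb E\phi-\mathbb E\phi^*$.

### C.2 Proof of the upper bounds

All implied constants in this subsection are absolute.

*Step 1. Linearization.* Put $\chi=\mathbb I\{\hat T_1\ge T_0\}-\mathbb I\{T_1\ge T_0\}$, so that $\mathbb E[\chi\mid\varepsilon]=\hat u-u$. Taylor's theorem, Lemma 1(a) and (11) give
$$\mathbb E\phi-\mathbb E\phi^*=\mathbb E[H'(u)\chi]+O(K\kappa^2\eta). \tag{12}$$

*Step 2. Two substitutes for $H'(u)$.* For fixed vectors $z,v$, let $S(z,v)=\mathbb P(v_2^\top z\ge v^\top z)$, where only $G_2$ is random. Thus $u=S(\varepsilon,a)$. Put $\varepsilon^\perp=\varepsilon-T_0a$ and
$$W=H'(S(\varepsilon,v_1)),\qquad\widetilde W=H'(S(\varepsilon^\perp,v_1)).$$
The weight $\widetilde W$ is unchanged when $\varepsilon$ moves along $a$, and $W$ is compatible with the group action.

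If exactly one of two reals $x,x'$ is nonnegative, then $|x|\le|x-x'|$. We apply this to
$$(v_2-v_1)^\top\varepsilon^\perp=T_2-T_1+(\rho_1-\rho_2)T_0.$$
This quantity always differs from $T_2-T_1$ by at most $\mathcal E$. On $A_1$, which contains $\{\chi\ne0\}$, it also differs from $T_2-T_0$ by at most $\mathcal E$. Lemmas 1 and 2 therefore give
$$\mathbb E\big[|H'(u)-\widetilde W|\,|\chi|\big]\le C\kappa^2\,\mathbb P(|T_1-T_0|\le\mathcal E,\ |T_2-T_0|\le\mathcal E)\le CK\kappa^2\eta. \tag{13}$$
Using the independent copy $G_3$ of $G_2$ to express a square, they also give
$$\mathbb E(W-\widetilde W)^2\le C\kappa^4\,\mathbb P(|T_2-T_1|\le\mathcal E,\ |T_3-T_1|\le\mathcal E)\le CK\kappa^4\eta. \tag{14}$$

*Step 3. Integration along $a$.* Define
$$\omega=1-\frac{\partial_a^2f(\varepsilon)}{f(\varepsilon)},\qquad q(x)=\tfrac12e^{-|x|},\qquad d=\Pi v_1,\qquad\lambda=|\rho_1|+|d|,\qquad Y=v_1^\top\varepsilon^\perp.$$
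By (10), $\mathbb E\lambda^2\le4\eta$. Condition on a value of $G_1$ with $\lambda\le1/2$.

For $z\perp a$, put $g(x)=f(z+xa)$. For almost every $z$, both $g$ and $g''$ are integrable, by (S). Integration by parts then gives
$$g=q*(g-g''),\qquad\|g\|_\infty+\|g'\|_\infty\le\int|g-g''|. \tag{15}$$
On the line $\varepsilon=z+xa$, we have $T_0=x$ and $g-g''=\omega f$. Moreover,
$$\chi=\mathbb I\{x\le\hat x\}-\mathbb I\{x\le x_*\},\qquad x_*=\frac Y{1-\rho_1},\qquad\hat x=\frac{Y-d^\top z}{1-\rho_1+d^\top a}.$$
Both denominators are at least $1/2$. With $R=\lambda^2(1+Y^2)+(d^\top z)^2$, expansion gives
$$\hat x-x_*=-d^\top(z+Ya)+O(R),\qquad|x_*-Y|^2+|\hat x-Y|^2\le CR.$$
By (15), it follows that
$$\int\chi\,g\,dx=\int_{x_*}^{\hat x}g\,dx=-d^\top(z+Ya)\,g(Y)+O\Big(R\int|g-g''|\Big).$$

Multiply by $\widetilde W$, which is constant on the line and bounded by $\kappa$, and integrate over $z$. By (S), the remainder contributes $O(K\kappa\lambda^2)$. In the main term, substitute $g(Y)=\int q(x-Y)(g-g'')(x)\,dx$ and $z+Ya=\varepsilon-(T_0-Y)a$. With
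$$\Gamma(x)=q(x)\,d^\top\varepsilon-xq(x)\,d^\top a,$$
we obtain
$$\mathbb E[\widetilde W\chi\mid G_1]=-\mathbb E[\widetilde W\omega\,\Gamma(T_0-Y)\mid G_1]+O(K\kappa\lambda^2). \tag{16}$$
Both conditional expectations are $O(K\kappa)$ for every $G_1$. So (16) also holds when $\lambda>1/2$.

*Step 4. Restoring the symmetry.* The supremum norm and the Lipschitz constant of $\Gamma$ are at most $M=|d^\top\varepsilon|+|d|$. By (S) and (10),
$$\mathbb E[\omega^2M^2]\le CK\eta,\qquad\mathbb E(T_1-Y)^2=\mathbb E(\rho_1T_0)^2\le K\eta.$$
Take expectations in (16). By Cauchy–Schwarz and (14), replacing $\widetilde W$ by $W$ and $Y$ by $T_1$ on the right costs $O(K\kappa^2\eta)$. Combined with (12) and (13), this gives
$$\mathbb E\phi-\mathbb E\phi^*=-\mathbb E[\omega W\,\Gamma(T_0-T_1)]+O(K\kappa^2\eta). \tag{17}$$

For $\theta\in\mathbb R$ and fixed $z\in\mathbb R^n$, define the complex vector
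$$\Xi_\theta(z)=\mathbb E\big[H'(S(z,v_1))\,e^{-\mathrm i\theta v_1^\top z}\,v_1\big].$$
The Fourier transforms of $q(x)$ and $xq(x)$ are bounded in modulus by $1/(1+\theta^2)$. Apply Fourier inversion to both terms of $\Gamma$ and average over $G_1$ first. This gives
$$\big|\mathbb E[\omega W\Gamma(T_0-T_1)]\big|\le C\sup_\theta\mathbb E\Big[|\omega|\big\{|\Xi_\theta(\varepsilon)^\top\Pi\varepsilon|+|\Pi\,\Xi_\theta(\varepsilon)|\big\}\Big]. \tag{18}$$

For $g\in\mathcal G$, we have $S(gz,gv)=S(z,v)$ and $gv_1\overset d=v_1$. Hence $\Xi_\theta(gz)=g\,\Xi_\theta(z)$. Write $\Xi=\Xi_\theta(\varepsilon)$. By (1), for an independent uniform $G$,
$$(\Xi,\varepsilon)\overset d=(G\Xi,G\varepsilon). \tag{19}$$

*Step 5a. Permutations.* The vector $\Xi$ is orthogonal to $\mathbf 1$. By its definition and (9),
$$|\Xi|^2\le\kappa\,\big\{\mathbb E[\,|\Xi^*v_1|^2\mid\varepsilon]\big\}^{1/2}=\kappa|\Xi|/\sqrt{n-1}.$$
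So $|\Xi|\le\kappa/\sqrt{n-1}$. Equations (19) and (9) then give
$$\mathbb E|\Pi\Xi|^2\le\eta\,\mathbb E|\Xi|^2\le\frac{\kappa^2\eta}{n-1}.$$
Summing (S) over an orthonormal basis of the range of $\Pi$ gives $\mathbb E[\omega^2(1+|\Pi\varepsilon|)^2]\le CK(p-1)$. Since $|\Xi^\top\Pi\varepsilon|\le|\Pi\Xi|\,|\Pi\varepsilon|$, Cauchy–Schwarz bounds (18) by
$$C\Big\{K(p-1)\,\frac{\kappa^2\eta}{n-1}\Big\}^{1/2}=C\sqrt K\,\kappa\,\eta.$$
With (17), this proves Theorem 3(a).

*Step 5b. Signs.* Here $v_1$ has coordinates $\xi_ia_i$, where the $\xi_i$ are independent random signs. By Bessel's inequality, the coordinates of $\Xi$ are $a_ic_i$, with $\sum_i|c_i|^2\le\kappa^2$. Equations (19) and (9) give
$$\mathbb E|\Pi\Xi|^2=\mathbb E\sum_i\Pi_{ii}a_i^2|c_i|^2\le\kappa^2h^2.$$

Put $V_i=\sum_l\Pi_{il}^2\varepsilon_l^2$. Use (19) again, and separate the diagonal and off-diagonal terms of the resulting quadratic form in random signs:
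$$\mathbb E|\Xi^\top\Pi\varepsilon|^2\le\mathbb E\Big|\sum_ia_ic_i\Pi_{ii}\varepsilon_i\Big|^2+2\,\mathbb E\sum_ia_i^2|c_i|^2V_i\le\kappa^2h^2\mu_s^2+2\kappa^2\,\mathbb E\max_ia_i^2V_i.$$
Since $\sum_l\Pi_{il}^2=\Pi_{ii}\le h$, Minkowski's inequality gives $\|V_i\|_{s/2}\le h\mu_s^2$. Consequently,
$$\mathbb E\max_ia_i^2V_i\le\Big(\sum_i|a_i|^s\Big)^{2/s}h\mu_s^2\le h^{2-2/s}\mu_s^2.$$
By Cauchy–Schwarz, (18) is at most $C\sqrt K\,\kappa\,\mu_sh^{1-1/s}$. With (17), this proves Theorem 4. ∎

### C.3 Proof of Theorem 3(b)

Implied constants here may depend on $m$ and $\alpha$. Fix a unit vector $a\perp\mathbf 1$. Let the design consist of $\mathbf 1$, the tested column $a$, and a basis of a uniformly random $(p-2)$-dimensional subspace of $\{\mathbf 1,a\}^\perp$. It suffices to prove the bound on average over this design.

Condition on the design and the transformations. Then $T_0\sim N(0,1)$ is independent of $(\hat T_1,\dots,\hat T_m)\sim N(0,\Sigma)$, where $\Sigma_{rl}=v_r^\top(I-\Pi_X)v_l$. The rejection probability is $\Psi(\Sigma)=\mathbb E\bar\Phi(Z_{(k)})$, where $Z_{(k)}$ is the $k$th largest coordinate of $Z\sim N(0,\Sigma)$. The function $\Psi$ is bounded. It is smooth near $I$, as one sees by differentiating the Gaussian density.

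By (9), $\mathbb E\Sigma=(1-\eta)I$, and $\mathbb E\Sigma_{rl}^2\le1/(n-1)$ for $r\ne l$. Also $\Sigma_{rr}\overset d=(1-\rho_r^2)B'$, where $B'\sim\mathrm{Beta}((n-p)/2,(p-2)/2)$. Since $\operatorname{Var}B'\le1/(2n)$ and $\mathbb E\rho_r^4\le1/(n-1)$, we get $\operatorname{Var}\Sigma_{rr}\le C/n$.

For small $\eta$, Taylor expansion around $\mathbb E\Sigma$ therefore gives
$$\mathbb E\phi=\Psi((1-\eta)I)+O(1/n)=\frac k{m+1}+\frac\eta2\,\mathbb E[Z_{(k)}\Phi'(Z_{(k)})]+O(\eta^2+1/n),$$
where now $Z\sim N(0,I)$.

For $x>0$, the ratio of the densities of $Z_{(k)}$ at $x$ and at $-x$ is $\{\Phi(x)/\bar\Phi(x)\}^{m+1-2k}$. This exceeds one because $\alpha<1/2$. So the coefficient of $\eta$ is positive, and that term dominates the remainder when $p$ is large and $p/n$ is small. Finally, $\mathbb E\phi^*\le k/(m+1)$. ∎

### C.4 Verification of (S)

*Independent errors.* Put $\ell_i=(f_i'/f_i)(\varepsilon_i)$ and $r_i=(f_i''/f_i)(\varepsilon_i)-\ell_i^2$. Then $\mathbb E\ell_i=0$. Writing $v_i,w_i$ for the coordinates of the unit vectors in (S), we have
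$$\frac{\partial_v^2f}f=(v^\top\ell)^2+\sum_iv_i^2r_i,\qquad\Big(\frac{\partial_v^2f}f\Big)^2\le2(v^\top\ell)^4+2\sum_iv_i^2r_i^2.$$
Independence and centering bound $\mathbb E[\{1+(w^\top\varepsilon)^2\}(1+r_i^2)]$ by $CK_0^2$.

In the expansions of $\mathbb E(v^\top\ell)^4$ and $\mathbb E[(w^\top\varepsilon)^2(v^\top\ell)^4]$, a term vanishes unless each of its indices appears at least twice. Group the remaining terms by their pattern of equal indices. There are boundedly many patterns, each with at most three blocks. A block with $j\le2$ factors of $\varepsilon_i$ and $l\le4$ factors of $\ell_i$ contributes at most $CK_0\sum_i|w_i|^j|v_i|^l\le CK_0$, since $j+l\ge2$. Thus (S) holds with $K=CK_0^3$.

*Errors with a Gaussian component.* Differentiating the convolution gives $\partial_v^2f(\varepsilon)/f(\varepsilon)=\mathbb E[(v^\top Z)^2-1\mid\varepsilon]$. By conditional Jensen's inequality, the left side of (S) is at most
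$$\mathbb E\Big[\big\{1+2(w^\top\xi)^2+2(w^\top Z)^2\big\}\big\{1+((v^\top Z)^2-1)^2\big\}\Big]\le C(1+K_0).\qquad∎$$
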